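\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}


\begin{document}

\title[Sharp bilinear stabilization]{Sharp decay rates for bilinear control systems under weak observability and a spectral or sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $y'=Ay+p(t)By$ in a complex Hilbert space, where $A$ generates contractions, $B$ is bounded, and $\re\langle By,y\rangle$ satisfies an observability inequality with a loss of $s$ derivatives. For regular data, Ammari and Ouzahra stated the energy decay rate $t^{-1/(2s+1)}$ for the quadratic feedback. With a slowly vanishing gain we obtain every nonincreasing rate $r$ such that $\int_1^\infty t^{-2}r^{-2s}dt<\infty$, hence $t^{-1/(2s)}$ up to a logarithm. No sign is required of $B$ if $A$ has a multiple eigenvalue or a singular Weyl sequence on the imaginary axis; otherwise we assume a sign condition. In this class the exponent is optimal among all real controls, and the integral condition is optimal among real controls independent of the state. For accretive $B$ we obtain $t^{-2/(3s)}$, while the quadratic feedback may give no polynomial rate at all. For isometric semigroups, a static feedback gives the same exponents on balls of $D(A)$. We apply the results to coupled wave equations and to a Schr\"odinger equation.
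\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In many models the control adjusts a coefficient of the equation, such as the strength of a damping or of a potential. This leads to the bilinear system
\begin{equation}\label{sys}
y'(t)=Ay(t)+p(t)By(t),\qquad y(0)=y_0 .
\end{equation}
Here $A$ generates a contraction semigroup $S(t)$ on a complex Hilbert space $H$, the operator $B$ is bounded, and $p$ is scalar. We write $\|z\|_1^2=\|z\|^2+\|Az\|^2$.

The classical control is the quadratic feedback $p_0=-\langle y,By\rangle$ of Ball and Slemrod \cite{BS}. Under exact observability it gives $\|y(t)\|^2=O(1/t)$, see \cite{Ber,Ou08} and the recent survey \cite{Ou26}. Ammari and Ouzahra \cite{AO} considered the weaker inequality
\begin{equation}\label{AOobs}
\int_0^T|\langle BS(t)z,S(t)z\rangle|\,dt\ge\delta\|z\|_L^2,\qquad z\in D(A),
\end{equation}
where $\delta,T>0$ and the norm $\|\cdot\|_L$ satisfies, for some $\theta\in(0,1)$,
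\begin{equation}\label{interp}
\|z\|\le C\|z\|_L^{\theta}\|z\|_1^{1-\theta}.
\end{equation}
The number $s=(1-\theta)/\theta$ measures the loss of derivatives. For $y_0\in D(A)$, their main result \cite[Theorem 2.1(1)]{AO} states that $p_0$ gives
\begin{equation}\label{AOrate}
\|y(t)\|^2=O\big(t^{-\frac{\theta}{2-\theta}}\big)=O\big(t^{-\frac1{2s+1}}\big).
\end{equation}

The proof of \eqref{AOrate} bounds the solution in $D(A)$ by nonlinear semigroup theory. This is justified when the feedback term is monotone, for instance when $B=B^*\ge0$. For such $B$ much is known: with $\|z\|_L=\|(I-A)^{-s}z\|$, the constant control $p=-1$ already gives the rate $t^{-1/s}$, and so do suitable monotone nonlinear dampings \cite{AT,CPSST,PS}. These results do not cover an operator $B$ which changes sign or has a skew-adjoint part. We show in Theorem \ref{fail} that \eqref{AOrate} is in fact false in general, so a different control is needed.

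We use real controls, and accordingly we observe the real part:
\begin{equation}\label{obs}
\int_0^T|Q(S(t)z)|\,dt\ge\delta\|z\|_L^2\quad(z\in D(A)),\qquad Q(z):=\re\langle Bz,z\rangle .
\end{equation}
For self-adjoint $B$ of any sign this is exactly \eqref{AOobs}; for other $B$ it is a stronger requirement. Consider the following condition, which involves $A$ only:
\begin{itemize}
\item[(M)] for some $\mu\in\R$, either $\dim\ker(A-i\mu)\ge2$, or there are unit vectors $e_n\in D(A)$ with $e_n\rightharpoonup0$ and $(A-i\mu)e_n\to0$.
\end{itemize}
A skew-adjoint $A$ satisfies (M) unless it has compact resolvent and only simple eigenvalues. Assuming \eqref{obs}, we prove the following for data in $D(A)$.

\begin{itemize}
\item Under (M), or under one of the sign conditions of Lemma \ref{toH}, a bounded control independent of the state gives, for any prescribed $\gamma>1$,
\begin{equation}\label{new}
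\|y(t)\|^2\le C\Big(\frac{\log^\gamma(e+t)}{1+t}\Big)^{\frac1{2s}}\|y_0\|_1^2,
\qquad \frac1{2s}=\frac{\theta}{2-2\theta}.
\end{equation}
More generally, every nonincreasing rate $r$ with $\int_1^\infty t^{-2}r^{-2s}dt<\infty$ can be reached (Theorem \ref{main}).
\item In this class of systems, the integral condition is necessary for real controls independent of the state. No real control, feedback or not, improves the exponent (Theorem \ref{sharp}).
\item If $B$ is accretive, that is $Q\ge0$, the rate improves to $t^{-2/(3s)}$.
\item If $S(t)$ is isometric, the rates \eqref{new} and $t^{-2/(3s)}$ are also reached on any given ball of $D(A)$ by a static feedback which measures only the energy (Theorem \ref{static}).
\end{itemize}
We do not settle the case where neither (M) nor a sign condition holds.

The proofs rest on a one-sided Hautus inequality. Hautus tests with variable coefficients are used for nonnegative forms in \cite{Mi,CPSST}. Passing from such a test to a time estimate by a cut-off and Plancherel's theorem is an idea of Burq and Zworski \cite{BZ}; see \cite{HHO} for non-autonomous equations. Small indefinite dampings were studied in \cite{FZ}, and nonnegative dampings tending to zero in \cite{Kl}. Two steps are new here. We show that (M) forces a sign on $Q$ along quasimodes, and we obtain the bound in $D(A)$ although the energy need not decrease.

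Section 2 contains the abstract results. In Section 3 we treat a Schr\"odinger equation with a sign-changing coefficient, and the coupled wave equations of \cite{AO}. For the latter we obtain every rate $t^{-\sigma}$ with $\sigma<2$, provided the damping region observes the scalar wave equation. A constant control gives only $t^{-1}$, even with damping on the whole domain.

\section{Stabilization and decay rates}

Throughout, $c$ and $C$ denote positive constants. Let $\rho\in(0,2]$ and $M>0$, and let $h:(0,1]\to(0,\infty)$ be nondecreasing. Our working hypothesis is
\begin{equation}\label{H}
Q(z)+M\|(A-i\lambda)z\|^\rho\ge h\big(\|z\|_1^{-2}\big),\qquad \lambda\in\R,\ z\in D(A),\ \|z\|=1 .
\end{equation}
We call it $(H_{\rho,s})$ when $h(x)=cx^s$ with $s>0$. If it holds for $-B$ instead of $B$, the results below apply with $-p$ instead of $p$. We set
$$
\Theta(x)=\int_x^1\frac{d\xi}{\xi h(\xi)} .
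$$
This is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. For $h(x)=cx^s$ we have $\Theta^{-1}(P)=(1+csP)^{-1/s}$.

\subsection{Preliminaries}

The first lemma derives \eqref{H} from observability.

\begin{lem}\label{toH}
\begin{enumerate}
\item If \eqref{obs} and {\rm(M)} hold, then $(H_{1,s})$ holds for $B$ or for $-B$.
\item If \eqref{obs} holds and, for some $T'>0$, $\int_0^{T'}Q(S(t)z)\,dt\ge0$ for all $z$, then $(H_{1,s})$ holds.
\item If \eqref{obs} holds and $Q\ge0$, then $(H_{2,s})$ holds.
\item Let $A$ be skew-adjoint, with distinct spectral points at distance at least $g>0$. If $Q(e)\ge c\|e\|_1^{-2s}$ for all unit eigenvectors $e$, then $(H_{1,s})$ holds. Under \eqref{obs} it is enough that $Q\ge0$ on eigenvectors.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z\in D(A)$ be a unit vector and $d=\|(A-i\lambda)z\|$. Then
\begin{equation}\label{quasi}
\|e^{-i\lambda t}S(t)z-z\|\le td,\qquad |Q(S(t)z)-Q(z)|\le2\|B\|td .
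\end{equation}
Hence \eqref{obs} and \eqref{interp} give
\begin{equation}\label{abs}
T|Q(z)|+\|B\|T^2d\ge\delta\|z\|_L^2\ge c\|z\|_1^{-2s}.
\end{equation}
Under \eqref{obs}, the inequality $(H_{1,s})$ therefore follows from
\begin{equation}\label{sign}
Q(z)\ge-Cd\qquad\text{for all such $z$ and all $\lambda\in\R$},
\end{equation}
since then $|Q(z)|\le Q(z)+2Cd$.

{\it Proof of the first assertion.} In the first case of (M), \eqref{abs} shows that $|Q|$ is bounded below on the unit sphere of $\ker(A-i\mu)$. This sphere is connected, so $Q$ has a constant sign on it. In the second case $(e_n)$ is bounded in $D(A)$, and by \eqref{abs} a subsequence of $Q(e_n)$ has a nonzero limit. We replace $B$ by $-B$ if necessary to make the sign positive. In both cases there is then $q_0>0$ such that, for each $f\in H$, we can find unit vectors $e_n$ with
$$
(A-i\mu)e_n\to0,\quad \langle f,e_n\rangle\to0,\quad Q(e_n)\to q\ge q_0,\quad \|e_n\|_L\ge q_0 .
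$$
In the first case we take a constant sequence, equal to an eigenvector orthogonal to $f$.

To prove \eqref{sign} we may assume $Q(z)<0$. Take $f=(B+B^*)z$ and define $\alpha>0$ by $\alpha^2q=-Q(z)$, so that $\alpha^2\le\|B\|/q_0$. We have
$$
Q(S(t)(z\pm\alpha e_n))=Q(S(t)z)+\alpha^2Q(S(t)e_n)\pm\alpha\re\langle(B+B^*)S(t)z,S(t)e_n\rangle .
$$
By \eqref{quasi}, applied to $z$ and to $e_n$, the modulus of this expression is at most $2\|B\|td(1+\alpha)+o(1)$, uniformly on $[0,T]$. By the triangle inequality, $\|z\pm\alpha e_n\|_L\ge\alpha q_0$ for one of the two signs. Applying \eqref{obs} and letting $n\to\infty$, we get $\delta q_0^2\alpha^2\le Cd$. Since $|Q(z)|\le\|B\|\alpha^2$, this is \eqref{sign}.

{\it Proof of the second assertion.} Integrating \eqref{quasi} over $[0,T']$ gives \eqref{sign}.

{\it Proof of the third assertion.} Here $Q^{1/2}$ is a seminorm, so \eqref{quasi} gives $Q(S(t)z)\le2Q(z)+2\|B\|t^2d^2$. We insert this in \eqref{obs} and use \eqref{interp}.

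{\it Proof of the fourth assertion.} Let $e$ be the projection of $z$ on the eigenspace of an eigenvalue nearest to $i\lambda$. Then $\|z-e\|\le2d/g$ and $\|e\|_1\le\|z\|_1$. If $\|e\|^2\ge1/2$, then
$$
Q(z)+4\|B\|d/g\ge Q(e)\ge c\|z\|_1^{-2s}.
$$
Otherwise $d\ge g/4$, and \eqref{H} holds for large $M$. The last sentence follows from \eqref{abs} with $d=0$.
\end{proof}

Let $J\ge1$. A {\it $J$-slow gain} on $[0,t_*)$ is a $C^1$ function $\eps$ such that
$$
0<\eps\le1,\qquad |\eps'|\le J\eps^2 .
$$
We put $P(t)=\int_0^t\eps$ and consider \eqref{sys} with $p=-\eps$. Its evolution operator is denoted by $U(t,t_0)$. Data in $D(A)$ give classical solutions, which are $C^1$ in $H$ and continuous in $D(A)$ \cite[Theorem 6.1.5]{Pa}. In the next two lemmas, the constants depend only on $J,\|B\|,M,\rho$ and $h$.

\begin{lem}\label{key}
Assume \eqref{H}, and let $\eps$ be a $J$-slow gain. Let $y$ be a classical solution on $[t_0,t_1]$, and let $m=\max_{[t_0,t_1]}\|y\|^2$. Let $\omega\ge0$ be either zero or such that, for some $x\in(0,1]$,
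$$
h(x)\big(\|y\|^2-x\|y\|_1^2\big)\ge\omega\quad\text{on }[t_0,t_1].
$$
Then
\begin{equation}\label{keyineq}
\|y(t_1)\|^2+2\omega\big(P(t_1)-P(t_0)-1\big)\le\|y(t_0)\|^2+\frac m2+C\int_{t_0}^{t_1}\eps^{1+\rho}\|y\|^2dt .
\end{equation}
\end{lem}

\begin{proof}
Put $\Gamma(z)=h(x)(\|z\|^2-x\|z\|_1^2)$ if $\omega>0$, and $\Gamma=0$ otherwise. For a unit vector we have $\Gamma(z)\le h(\|z\|_1^{-2})$, because $\Gamma(z)\le0$ unless $\|z\|_1^{-2}>x$. Moreover $d^\rho\le\eta^\rho+\eta^{\rho-2}d^2$ for $d\ge0$ and $\eta>0$. So \eqref{H} gives, for all $z\in D(A)$, $\lambda\in\R$ and $\eta>0$,
$$
\Gamma(z)\le Q(z)+M\eta^\rho\|z\|^2+M\eta^{\rho-2}\|(A-i\lambda)z\|^2 .
$$
Let $v\in H^1(\R;H)\cap L^2(\R;D(A))$. We take $z=\widehat v(\lambda)$ and integrate in $\lambda$. Plancherel's theorem yields
\begin{equation}\label{planch}
\int\Gamma(v)\,dt\le\int\Big(Q(v)+M\eta^\rho\|v\|^2+M\eta^{\rho-2}\|v'-Av\|^2\Big)dt .
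\end{equation}

We now localize in the slow time $P$. Set
$$
\ell=\frac1{12(1+\|B\|)},\qquad \sigma(t)=\frac{P(t)-P(t_0)}{\ell},\qquad n=\lfloor\sigma(t_1)\rfloor .
$$
For $1\le j\le n-1$, let $I_j=\{t:|\sigma(t)-j|\le1\}\subset[t_0,t_1]$. Let $\chi_j=\cos(\frac\pi2(\sigma-j))$ on $I_j$ and $\chi_j=0$ elsewhere. The function $w=\sum\chi_j^2$ takes values in $[0,1]$ and equals $1$ where $1\le\sigma\le n-1$. Hence
\begin{equation}\label{ends}
\int_{t_0}^{t_1}\eps(1-w)\,dt\le3\ell .
\end{equation}
This remains true if $n\le1$, when $w=0$.

Let $\eta_j=\max_{I_j}\eps$. Since $|(\log\eps)'|\le JP'$, we have $\eta_j\le e^{J}\eps$ on $I_j$. The function $v_j=\chi_j\eps^{1/2}y$ satisfies
$$
v_j'-Av_j=\Big(\chi_j'+\frac{\eps'}{2\eps}\chi_j-\eps\chi_jB\Big)\eps^{1/2}y,
$$
so that $\|v_j'-Av_j\|\le C\eta_j\eps^{1/2}\|y\|$ on $I_j$. We apply \eqref{planch} to $v_j$ with $\eta=\eta_j$ and sum over $j$. Almost every point lies in at most two intervals $I_j$, so
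$$
\omega\int_{t_0}^{t_1}\eps w\,dt\le\int_{t_0}^{t_1}\eps w\,Q(y)\,dt+C\int_{t_0}^{t_1}\eps^{1+\rho}\|y\|^2dt .
$$
By \eqref{ends}, the left side is at least $\omega(P(t_1)-P(t_0)-1)$, and removing $w$ from the right side costs at most $3\ell\|B\|m\le m/4$. Since $\frac{d}{dt}\|y\|^2\le-2\eps Q(y)$, we obtain \eqref{keyineq}.
\end{proof}

\begin{lem}\label{decay}
Assume \eqref{H}. Let $\eps$ be a $J$-slow gain on $[0,t_*)$, and let $\|y_0\|_1\le1$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\int_0^{t_*}\eps^{1+\rho}\le J$ and $\int_0^{t_*}|\eps'|\le J$;
\item[(b)] $Q\ge0$, $h(x)=cx^s$, $\eps$ is nonincreasing, and
$$
\eps^\rho\le\max\big\{\kappa_0\|y\|^{2s},\,J/(1+P)\big\}\quad\text{on }[0,t_*),
$$
where $\kappa_0>0$ is a sufficiently small constant.
\end{enumerate}
Then, for $0\le t_0\le t<t_*$,
\begin{equation}\label{slow}
\|U(t,t_0)\|\le C,\qquad \|y(t)\|^2\le C\,\Theta^{-1}\big(P(t)/C\big).
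\end{equation}
\end{lem}

\begin{proof}
{\it Bound in $H$.} In case (b), $U(t,t_0)$ is a contraction. In case (a), consider any classical solution starting at $t_0$, and let $m(t)$ be the maximum of its squared norm on $[t_0,t]$. Lemma \ref{key} with $\omega=0$, applied on all intervals $[t_0,t_1]$ with $t_1\le t$, gives
$$
m(t)\le2m(t_0)+C\int_{t_0}^t\eps^{1+\rho}m\,d\tau .
$$
By Gronwall's lemma and density, $\|U(t,t_0)\|\le C$.

{\it Bound in $D(A)$.} Writing Duhamel's formula for the difference quotients of $y$ and passing to the limit, we get
$$
y'(t)=U(t,0)y'(0)-\int_0^t\eps'(\tau)U(t,\tau)By(\tau)\,d\tau .
$$
In both cases $\int|\eps'|\le J$, so $y'$ and $Ay=y'+\eps By$ are bounded. Put $E=\|y\|^2$. There is thus a constant $N\ge1$ such that $\|y(t)\|_1^2\le N$ and $E(t)\le NE(t_0)$ for $t_0\le t$.

{\it Decay.} Let $\tau_k$ be the first time at which $E\le2^{-k}$, and $\tau_k=t_*$ if there is none. Then $\tau_0=0$, and $2^{-k-1}<E\le N2^{-k}$ on $[\tau_k,\tau_{k+1})$. On any $[t_0,t]$ inside this interval, Lemma \ref{key} applies with $x=x_k:=2^{-k-2}/N$ and $\omega=2^{-k-2}h(x_k)$. It gives
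\begin{equation}\label{half}
h(x_k)\big(P(t)-P(t_0)-1\big)\le C_1+C_1\int_{t_0}^t\eps^{1+\rho}d\tau ,
\end{equation}
where $C_1$ does not depend on $\kappa_0$. We claim that
\begin{equation}\label{step}
P(t)-P(\tau_k)\le C/h(x_k),\qquad t\in[\tau_k,\tau_{k+1}).
\end{equation}
In case (a) this is \eqref{half} with $t_0=\tau_k$, as $h\le h(1)$. In case (b), we have $\eps^\rho\le\kappa_02^{-ks}$ on the part of $[\tau_k,\tau_{k+1})$ where $P\ge J2^{ks}/\kappa_0$. We fix $\kappa_0$ so that $C_1\kappa_02^{-ks}\le h(x_k)/2$, a condition independent of $k$. On that part, the last term of \eqref{half} is then absorbed by the left side. On the remaining part, $P$ increases by at most $J2^{ks}/\kappa_0$. This proves \eqref{step}.

Since $\Theta(x_{j+1})-\Theta(x_j)\ge(\log2)/h(x_j)$, summing \eqref{step} gives $P(t)\le C\Theta(x_{k+1})$ on $[\tau_k,\tau_{k+1})$. On this interval, therefore,
$$
E(t)\le N2^{-k}=8N^2x_{k+1}\le8N^2\,\Theta^{-1}(P(t)/C).
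$$
Finally, if $t\ge\tau_k$ for all $k$, then $E(t)=0$.
\end{proof}

\subsection{The case of a vanishing gain}

Our main result uses controls which do not depend on the state.

\begin{thm}\label{main}
Suppose that:
\begin{enumerate}
\item[(i)] $S(t)$ is a contraction semigroup with generator $A$,
\item[(ii)] $B\in\mathcal L(H)$.
\end{enumerate}
\begin{enumerate}
\item Assume $(H_{1,s})$. Let $r:[0,\infty)\to(0,\infty)$ be nonincreasing, with
\begin{equation}\label{crit}
\int_1^\infty\frac{dt}{t^2\,r(t)^{2s}}<\infty .
\end{equation}
Then there is a smooth control $p:[0,\infty)\to[-1,0)$, depending only on $r$ and $s$, such that
\begin{equation}\label{rate}
\|y(t)\|^2\le C\,r(t)\|y_0\|_1^2,\qquad t\ge0,\ y_0\in D(A).
\end{equation}
\item Assume $(H_{\rho,s})$ and $Q\ge0$. Then $p(t)=-(1+t)^{-1/(1+\rho)}$ gives
$$
\|y(t)\|^2\le C(1+t)^{-\frac{\rho}{(1+\rho)s}}\|y_0\|_1^2,\qquad t\ge0,\ y_0\in D(A).
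$$
\item Assume \eqref{H} and $\frac1{1+\rho}<\alpha<1$. Then $p(t)=-(1+t)^{-\alpha}$ gives
$$
\|y(t)\|^2\le C\,\Theta^{-1}\big(t^{1-\alpha}/C\big)\|y_0\|_1^2,\qquad t\ge1,\ y_0\in D(A).
$$
\end{enumerate}
In each case, for every $y_0\in H$, we have $\|y(t)\|\le C\|y(t_0)\|$ for $t\ge t_0$, and $y(t)\to0$ as $t\to\infty$.
\end{thm}

\begin{rem}
By Lemma \ref{toH}, the first assertion applies under \eqref{obs} and {\rm(M)}, up to the sign of $p$. The rate \eqref{new} satisfies \eqref{crit} exactly when $\gamma>1$. It is decreasing for large $t$, which is enough. Under \eqref{obs} and $Q\ge0$, the second assertion applies with $\rho=2$ and gives $t^{-2/(3s)}$.
\end{rem}

\begin{proof}
By linearity we may take $\|y_0\|_1=1$.

{\it Proof of the first assertion.} The function $\phi=r^{-s}$ is nondecreasing, and $\psi(t)=\phi(t)/(1+t)$ belongs to $L^2(0,\infty)$. We take $p=-\eps$, where
$$
\eps(t)=c_0\int_0^\infty\frac{\phi(\tau)}{(1+t+\tau)^2}\,d\tau
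$$
and $c_0$ is chosen so that $\eps(0)=1$. The integral converges by the Cauchy--Schwarz inequality, and $\eps$ is smooth and decreasing. Since $\eps(t)\le c_0\int_0^\infty\psi(\tau)(t+\tau)^{-1}d\tau$, Hilbert's inequality gives $\eps\in L^2(0,\infty)$. Moreover
$$
|\eps'(t)|\le\frac{2\eps(t)}{1+t},\qquad \eps(t)\ge\frac{c_0\phi(0)}{1+t},
$$
so $\eps$ is a slow gain and Lemma \ref{decay}(a) applies. Restricting the integral to $\tau\ge t$ gives $\eps(t)\ge c_0\phi(t)/(1+2t)$. Hence $P(t)\ge t\eps(t)\ge c_0\phi(t)/3$ for $t\ge1$, and \eqref{slow} yields
$$
\|y(t)\|^2\le C(1+P(t))^{-1/s}\le Cr(t),\qquad t\ge0 .
$$

{\it Proof of the second assertion.} The gain $\eps=(1+t)^{-1/(1+\rho)}$ is slow and decreasing, and $1+P(t)$ is comparable to $(1+t)^{\rho/(1+\rho)}=\eps^{-\rho}$. We apply Lemma \ref{decay}(b).

{\it Proof of the third assertion.} The gain $(1+t)^{-\alpha}$ is slow, decreasing and in $L^{1+\rho}$. We apply Lemma \ref{decay}(a).

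The last statement follows from the bound on $U$ and the density of $D(A)$.
\end{proof}

\subsection{The case of an energy feedback}

For $R,\kappa>0$, we now close the loop with
\begin{equation}\label{fb}
p(t)=-\kappa f\big(\|y(t)\|^2/R^2\big).
\end{equation}

\begin{thm}\label{static}
Suppose that:
\begin{enumerate}
\item[(i)] $S(t)$ is a semigroup of isometries with generator $A$,
\item[(ii)] $B\in\mathcal L(H)$.
\end{enumerate}
In each of the following cases, for every small enough $\kappa>0$ there is a constant $C$ with this property: for all $R>0$ and $\|y_0\|_1\le R$, the system \eqref{sys}, \eqref{fb} has a unique global solution, and it satisfies the stated bound for $t\ge0$.
\begin{enumerate}
\item If $(H_{1,s})$ holds, $\gamma>1$ and $f(x)=x^s\log^{-\gamma}(e+1/x)$, $f(0)=0$, then
$$
\|y(t)\|^2\le CR^2\Big(\frac{\log^\gamma(e+t)}{1+t}\Big)^{\frac1{2s}} .
$$
\item If $(H_{\rho,s})$ holds, $Q\ge0$ and $f(x)=x^{s/\rho}$, then
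$$
\|y(t)\|^2\le CR^2(1+t)^{-\frac{\rho}{(1+\rho)s}} .
$$
\end{enumerate}
\end{thm}

\begin{proof}
By scaling we take $R=1$. We also assume $y_0\ne0$ and $\kappa<1$. The map $y\mapsto f(\|y\|^2)By$ is $C^1$ over the reals and Lipschitz on bounded sets. So there is a unique maximal solution, it is classical, and it is global if it stays bounded \cite[Theorems 6.1.4 and 6.1.5]{Pa}.

Put $E=\|y\|^2$ and $\eps=\kappa f(E)$. By (i), $E'=-2\eps Q(y)$. Thus $|E'|\le2\|B\|\eps E$, and $E$ does not vanish. Since $0\le xf'(x)\le Cf(x)$, we get $|\eps'|\le J\eps^2$ with $J\ge1$ independent of $\kappa$.

{\it Proof of the first assertion.} Let $[0,t_*)$ be the largest interval on which $y$ exists, $\eps<1$ and $\int_0^t\eps^2<1$. There Lemma \ref{decay}(a) gives $E\le C(1+P)^{-1/s}$, with $C$ independent of $\kappa$. Hence
$$
\eps\le\frac{C\kappa}{(1+P)\log^\gamma(e+P)},\qquad
\int_0^{t_*}\eps^2dt\le C\kappa\int_0^\infty\frac{dP}{(1+P)\log^\gamma(e+P)} .
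$$
For small $\kappa$ both bounds are below $1/2$. As $y$ is bounded, $t_*=\infty$.

The bound on $U$ gives $E(\tau)\ge E(t)/C$ for $\tau\le t$. Therefore
\begin{equation}\label{close}
\kappa\,t\,f(E(t)/C)\le P(t)\le CE(t)^{-s},
\end{equation}
and so $tE^{2s}\le C\log^\gamma(e+1/E)$, where $C$ now depends on $\kappa$. If $E(t)\le(1+t)^{-1/(2s)}$ there is nothing to prove. Otherwise the right side is at most $C\log^\gamma(e+t)$, and the bound follows since $E\le C$.

{\it Proof of the second assertion.} Now $E$ and $\eps$ are nonincreasing, so $y$ is global. We have $\eps^\rho=\kappa^\rho E^s$, so Lemma \ref{decay}(b) applies when $\kappa^\rho\le\kappa_0$. Then \eqref{close} holds again and gives $tE^{s+s/\rho}\le C$.
\end{proof}

\subsection{Further results: optimality and failure of the quadratic control}

Both examples below are built from the planar system
\begin{equation}\label{planar}
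a'=qb,\qquad b'=qa-gb,\qquad (a,b)(0)=(1,0),
\end{equation}
where $g>0$ and $q\in L^1_{\rm loc}$. The functions $m_\pm=a\pm b$ solve
\begin{equation}\label{mpm}
m_\pm'=\pm q\,m_\pm+\frac g2(m_\mp-m_\pm),\qquad m_\pm(0)=1 .
\end{equation}
Iterating Duhamel's formula gives
\begin{equation}\label{dyson}
m_\pm(t)=e^{-gt/2}\sum_{j\ge0}\Big(\frac g2\Big)^j\int_{0<t_1<\dots<t_j<t}\exp\Big(\int_0^t\varsigma q\,d\tau\Big)dt_1\cdots dt_j .
\end{equation}
Here $\varsigma$ takes values in $\{-1,1\}$, changes sign at $t_1,\dots,t_j$, and equals $\pm1$ near $t$. In particular $m_\pm>0$ if $q$ is real.

In both examples $A$ is diagonal, with eigenvalues $i\nu_j-g_j$, where $\nu_j\ge1$ and $0\le g_j\le1$. We take $\|z\|_L^2=\sum\nu_j^{-2s}|z_j|^2$. Then \eqref{interp} is H\"older's inequality, and $[D(A),L]_\theta=H$ as required in \cite{AO}.

\begin{thm}\label{sharp}
For each $s>0$ there is a system \eqref{sys} with $B=B^*$ which satisfies \eqref{obs} and $(H_{1,s})$ and has the following properties.
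\begin{enumerate}
\item There are $y_0\in D(A)$ and $c>0$ such that, for every real $p\in L^1_{\rm loc}$,
$$
\|y(t)\|^2\ge c\,t^{-\frac1{2s}}(\log t)^{-2},\qquad t\ge2 .
$$
\item If $r$ is positive and nonincreasing, and one real $p\in L^1_{\rm loc}$ gives \eqref{rate} for all $y_0\in D(A)$, then \eqref{crit} holds.
\end{enumerate}
The system can be chosen to satisfy {\rm(M)}.
\end{thm}

\begin{rem}
In particular, the rate $t^{-1/s}$ stated in \cite[Theorem 2.2(1)]{AO} for the normalized feedback $-\langle y,By\rangle/\|y\|^2$ does not hold in general.
\end{rem}

\begin{proof}
Let $H=\ell^2(\{1,2,\dots\};\C^2)$, $\beta_n=2^{-n}$ and $\lambda_n=2^{n/(2s)}$. On the $n$th block set
$$
A=\begin{pmatrix}i\lambda_n&0\\0&i\lambda_n-1\end{pmatrix},\qquad
B=\begin{pmatrix}\beta_n&1\\1&\beta_n\end{pmatrix}.
$$
For $z=(a_n,b_n)_n$ we have
$$
Q(S(t)z)=\sum\beta_n|a_n|^2+2e^{-t}\re\sum a_n\bar b_n+e^{-2t}\sum\beta_n|b_n|^2 .
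$$
The functions $1,e^{-t},e^{-2t}$ are linearly independent in $L^1(0,1)$, so \eqref{obs} holds with $T=1$. Since $\|(A-i\lambda)z\|^2\ge\sum|b_n|^2$, we also have \eqref{sign}, and hence $(H_{1,s})$. Repeating the first block gives (M) and changes nothing else.

Let $(c_n,0)$ be the $n$th block of $y_0$. The $n$th block of the solution is
$$
y_n(t)=c_n\exp\Big(i\lambda_nt+\beta_n\int_0^tp\Big)(a(t),b(t)),
$$
where $(a,b)$ solves \eqref{planar} with $g=1$ and $q=p$. Write $m_\pm=e^{V\pm u}$. Then $V(0)=u(0)=0$ and
$$
V'=\sinh^2u,\qquad u'=p-\sinh u\cosh u,\qquad a^2+b^2=e^{2V}\cosh2u\ge\tfrac12e^{2V+2|u|}.
$$
Put $v=|\sinh u|$ and $W(t)=\int_0^tv$, so that $V(t)=\int_0^tv^2$. From $\cosh u\le1+v$ we get $|\int_0^tp|\le|u|+W+V$. Since $2\beta_n\le1$, it follows that
\begin{equation}\label{low}
|y_n(t)|^2\ge\tfrac12|c_n|^2\exp\big(V(t)-2\beta_nW(t)\big).
\end{equation}

{\it Proof of the first assertion.} As $W\le\sqrt{tV}$, the exponent in \eqref{low} is at least $-\beta_n^2t$. We take $c_n=1/(n\lambda_n)$, so that $y_0\in D(A)$. The bound follows on choosing $n$ with $4^{n-1}\le t<4^n$.

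{\it Proof of the second assertion.} Given $t$, choose $n$ with $2^{n-1}\le1+W(t)<2^n$. Take $c_n=1/\lambda_n$ and all other blocks zero. Then \eqref{rate} and \eqref{low} give $r\ge c(1+W)^{-1/s}e^{V}$ at time $t$. Since $V$ is nondecreasing,
$$
r(t)^{-s}\le C(1+W(t))e^{-sV(t)}\le C+C\int_0^tve^{-sV}d\tau .
$$
Now $\int_0^\infty v^2e^{-2sV}d\tau\le1/(2s)$. By Hardy's inequality $r(t)^{-s}/t$ belongs to $L^2(1,\infty)$, which is \eqref{crit}.
\end{proof}

The next result explains why we do not use the quadratic feedback.

\begin{thm}\label{fail}
For each $s>0$ there are a system \eqref{sys} with $Q\ge0$ which satisfies \eqref{obs}, and hence \eqref{AOobs}, a datum $y_0\in D(A)$ and times $t_n\to\infty$ such that the feedback $p_0=-\langle y,By\rangle$ gives
$$
\|y(t_n)\|^2\ge c\,(\log t_n)^{-3-16/s}.
$$
\end{thm}

\begin{proof}
The space $H$ is an orthogonal sum of blocks $\C^3$. The $n$th block depends on a large integer $k=k_n$, chosen by induction. With
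$$
\lambda=k^{4/s},\qquad \mu=e^{k/(2s)},\qquad g=k^{-8}\lambda^{-4},
$$
we set on this block
\begin{align*}
A(\xi,a,b)&=\big((i\lambda-g)\xi,\ i\mu a,\ (i\mu-g)b\big),\\
B(\xi,a,b)&=\big((k^{-8}+ik^{-4})\xi,\ e^{-k}a+ik^{-2}b,\ e^{-k}b+ik^{-2}a\big),
\end{align*}
and we take the initial value $(\lambda^{-2},\mu^{-2},0)$. The norm of $B$ on the block is at most $2k^{-2}\le1$. We have $Q(z)=\|z\|_L^2$, so $Q(S(t)z)\ge e^{-2t}\|z\|_L^2$ and \eqref{obs} holds. If the $k_n$ are large and grow fast enough, then $y_0\in D(A)$ and $\|y_0\|\le1$.

We will show that, while damping $\xi$, the feedback moves energy to the frequency $\mu$, where it remains for a long time. In Steps 1--4, $y$ is the solution whose datum is truncated to the first $n$ blocks. We fix $k_1,\dots,k_{n-1}$ and let $k=k_n\to\infty$. Write $\langle By,y\rangle=X'+iY'$ with $X,Y$ real and $X(0)=Y(0)=0$. Then $p=-X'+iY'$ and $X'\ge0$. From $\frac d{dt}\|y\|^2\le-2|p|^2$ we get $\|y\|\le1$ and $\int_0^\infty|p|^2\le1$.

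{\it Step 1: the earlier blocks.} Let $y_o$ be the component of $y$ in the first $n-1$ blocks. Put $E_o=\|y_o\|^2$, $q_o=\langle By_o,y_o\rangle$ and $D=-\re\langle Ay_o,y_o\rangle$. With constants independent of $k$, we have $X'\ge\re q_o\ge cE_o$ and $|\im q_o|^2\le CDE_o$. Hence
$$
\tfrac12E_o'=-D-X'\re q_o-Y'\im q_o\le-cE_o^2+C|p|^2E_o .
$$
Since $\int|p|^2\le1$, this gives $E_o\le C/(1+t)$. Thus $\int_0^{e^k}|q_o|\,dt=O(k)$.

{\it Step 2: bound on $X$.} Let $(\xi,a,b)$ be the $n$th block of $y$, and let $q_n$ be its contribution to $\langle By,y\rangle$. Put $F=|a|^2+|b|^2$ and $G=|\xi|^2+F$. As $p=-\overline{q_o+q_n}$, we have $\re(pq_n)\le|q_o||q_n|$, and so
$$
G'\le-2g|\xi|^2+4k^{-2}|q_o|G .
$$
By Step 1 and Gronwall's lemma, $2g\int_0^{e^k}|\xi|^2\le2G(0)\le4\lambda^{-4}$ for large $k$. That is, $\int_0^{e^k}|\xi|^2\le2k^8$. Since $X'=\re q_o+k^{-8}|\xi|^2+e^{-k}F$, we obtain $X(e^k)=O(k)$.

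{\it Step 3: the energy $F$ persists.} We have $a\pm b=\mu^{-2}\exp(i\mu t+e^{-k}\int_0^tp)\,m_\pm$, where $m_\pm$ solve \eqref{mpm} with $q=-k^{-2}(Y'+iX')$. Let $\tilde m_\pm>0$ be the solutions with $q$ replaced by $\re q$. For $t\le e^k$ and large $k$, each exponential in \eqref{dyson} has an argument of modulus at most $k^{-2}X(t)\le1$. Since $\cos1>1/2$, we get $\frac12\tilde m_\pm\le|m_\pm|\le\tilde m_\pm$. Hence, with absolute constants,
\begin{equation}\label{comp}
c\mu^{-4}(\tilde m_+^2+\tilde m_-^2)\le F\le C\mu^{-4}(\tilde m_+^2+\tilde m_-^2)\quad\text{on }[0,e^k].
\end{equation}
The product $\Pi=\tilde m_+\tilde m_-$ satisfies $\Pi'=\frac g2(\tilde m_+-\tilde m_-)^2\ge0$. Let $\tau=1/g$, which is less than $e^k$ for large $k$. Then
$$
\frac g2\int_0^\tau(\tilde m_+^2+\tilde m_-^2)\,dt=\Pi(\tau)-1+g\int_0^\tau\Pi\,dt\le2\Pi(e^k).
$$
With \eqref{comp}, this gives $F(e^k)\ge cg\int_0^\tau F\,dt$ for an absolute constant $c$.

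{\it Step 4: the energy $F$ becomes large.} We claim that $\int_0^\tau F\,dt\ge k^5$ for large $k$. Suppose not, and put $Z(t)=k^{-8}\int_0^t|\xi|^2$. From
$$
Y'=\im q_o+k^{-4}|\xi|^2+2k^{-2}\re(a\bar b)
$$
we get $k^{-4}Y=Z+O(1/k)$ on $[0,\tau]$. The equation for $\xi$ then gives, on this interval,
$$
Z'=g\exp\big(-2gt-2k^{-8}X-2k^{-4}Y\big)\ge g\,e^{-3-2Z}.
$$
So $Z(\tau)\ge\frac12\log(1+2e^{-3})$, and $k^{-2}Y(\tau)\ge ck^2$. By \eqref{mpm}, $\tilde m_-'\ge(k^{-2}Y'-g/2)\tilde m_-$. Now \eqref{comp} yields $F(\tau)\ge c\exp(ck^2-2k/s)$, which contradicts $F\le1$ for large $k$. This proves the claim. By Step 3,
$$
\|y(e^k)\|^2\ge cgk^5=c\,k^{-3-16/s}.
$$

{\it Step 5: induction.} Denote the truncated solution by $y^{(n)}$, the full solution by $y$, and put $t_n=e^{k_n}$. The nonlinearity is $3$-Lipschitz on the unit ball, so $\|y(t)-y^{(n)}(t)\|\le e^{3t}\|y_0-y^{(n)}(0)\|$. We choose each $k_j$ so large that Steps 1--4 apply and that the $j$th block of $y_0$ has norm at most $2^{-j}e^{-3t_n}\|y^{(n)}(t_n)\|$ for all $n<j$. Then $\|y(t_n)\|\ge\frac12\|y^{(n)}(t_n)\|$ for every $n$, which ends the proof.
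\end{proof}

\section{Some applications}

We now apply Theorems \ref{main} and \ref{static} to two partial differential equations.

\subsection{Faster polynomial stabilization of coupled wave equations}

Let $\Omega\subset\R^n$ be a bounded connected open set of class $C^2$. Let $\beta\ne0$ be real, with $|\beta|$ less than the first Dirichlet eigenvalue of $-\Delta$. Consider
\begin{equation}\label{waves}
\begin{cases}
u_{tt}-\Delta u+\beta v=p(t)a(x)u_t&\text{in }\Omega\times(0,\infty),\\
v_{tt}-\Delta v+\beta u=0&\text{in }\Omega\times(0,\infty),\\
u=v=0&\text{on }\partial\Omega\times(0,\infty).
\end{cases}
\end{equation}
We assume that $0\le a\in L^\infty(\Omega)$, and that $a\ge a_0>0$ on an open set $\mathcal O$ which observes the scalar wave equation. This means that, for some $T$, the energy of every Dirichlet solution of $\phi_{tt}=\Delta\phi$ is at most $C\int_0^T\!\int_{\mathcal O}|\phi_t|^2$.

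The state is $z=(u,u_1,v,v_1)\in H=(H_0^1(\Omega)\times L^2(\Omega))^2$, with
$$
\|z\|^2=\int_\Omega\big(|\nabla u|^2+|u_1|^2+|\nabla v|^2+|v_1|^2+2\beta\re u\bar v\big)dx .
$$
The operator $Az=(u_1,\Delta u-\beta v,v_1,\Delta v-\beta u)$ is skew-adjoint and injective, with compact resolvent. We have $Bz=(0,au_1,0,0)$ and $Q(z)=\int a|u_1|^2\ge0$.

\begin{prop}\label{cw}
There is $c>0$ such that $Q(z)+\|z\|_1\|(A-i\lambda)z\|\ge c$ for all $\lambda\in\R$ and all unit vectors $z\in D(A)$. Consequently $(H_{\rho,\rho/2})$ holds for every $\rho\in(0,2]$.
\end{prop}

\begin{proof}
Put $d=\|(A-i\lambda)z\|$, and suppose that $Q(z)+\|z\|_1d\to0$ along a sequence of pairs $(z,\lambda)$. Then $d\to0$. Also $\lambda d\to0$, because $|\lambda|\le\|z\|_1+d$.

If $\lambda$ has a bounded subsequence, compactness gives a unit eigenvector with $u_1=i\lambda u=0$ on $\mathcal O$ and $\lambda\ne0$. Then $u=0$ on $\mathcal O$, and the equation for $u$ gives $v=0$ on $\mathcal O$. The functions $w=u\pm v$ solve $-\Delta w=(\lambda^2\mp\beta)w$, so they are analytic and vanish identically. This is a contradiction.

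Hence $|\lambda|\to\infty$. In $L^2$ we have $i\lambda u=u_1+O(d)$ and $i\lambda v=v_1+O(d)$, so $u,v\to0$ in $L^2$. Let $A_0$ be the scalar wave generator on $H^1_0\times L^2$, and let $\Phi=(u,u_1)$, $\Psi=(v,v_1)$. Then
$$
(A_0-i\lambda)\Phi=(0,\beta v)+O(d),\qquad (A_0-i\lambda)\Psi=(0,\beta u)+O(d).
$$
The scalar observability inequality and the first bound of \eqref{quasi}, applied to $A_0$, give
$$
\|\Phi\|^2\le CQ(z)+C\|(A_0-i\lambda)\Phi\|^2\to0 .
$$
Since $A_0-i\lambda$ is skew-adjoint, $\beta\int(v\bar v_1+u_1\bar u)=O(d)$. Multiplying by $i\lambda$, we find
$$
\int|v_1|^2-\int|u_1|^2=O(|\lambda|d)\to0,
$$
so $v_1\to0$ in $L^2$. Testing $\Delta v-\beta u=i\lambda v_1+O(d)$ against $v$ then gives $\nabla v\to0$, as $\lambda v$ is bounded in $L^2$. Thus $z\to0$, again a contradiction.

For the last statement, either $Q(z)\ge c/2$ or $d\ge c/(2\|z\|_1)$. In both cases $Q(z)+d^\rho\ge c'\|z\|_1^{-\rho}$.
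\end{proof}

We apply the second assertions of Theorems \ref{main} and \ref{static} with $\rho=1/\alpha-1$ and $s=\rho/2$.

\begin{thm}
Under the above assumptions, let $1/3\le\alpha<1$.
\begin{enumerate}
\item With $p(t)=-(1+t)^{-\alpha}$, the solutions of \eqref{waves} satisfy
$$
\|y(t)\|^2\le C(1+t)^{-2\alpha}\|y_0\|_1^2,\qquad y_0\in D(A).
$$
\item With $p(t)=-\kappa\|y(t)\|/R$, where $\kappa>0$ is small enough depending on $\alpha$, they satisfy $\|y(t)\|^2\le CR^2(1+t)^{-2\alpha}$ whenever $\|y_0\|_1\le R$.
\end{enumerate}
\end{thm}

\begin{rem}
The rates stated in \cite{AO} for this system are $t^{-1/3}$ and $t^{-1}$. For $a\equiv1$, a constant damping gives $t^{-1}$ and no better; see \cite{ACK} and the discussion in \cite{Da}.

No control $p\le0$ gives a uniform estimate with an exponent larger than $2$. Indeed, let $\phi$ be a real $L^2$-normalized Dirichlet eigenfunction with $-\Delta\phi=\nu^2\phi$, and take $y_0=(0,0,\phi/\nu,0)$. Then $\|y(t)\|\le1$ and $\|y_0\|_1\le C\nu$. The function $w=\int v\phi$ solves $w''+\nu^2w=-\beta\int u\phi=O(1/\nu)$. Hence $\nu^2|w|^2+|w'|^2\ge1/4$, and so $\|y(t)\|\ge c$, for $t\le c\nu$.
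\end{rem}

\subsection{Stabilization of a Schr\"odinger equation with indefinite coefficient}

For $a\in L^\infty(\R;\C)$, consider
\begin{equation}\label{osc}
u_t=i(u_{xx}-x^2u)+p(t)a(x)u\quad\text{in }\R\times(0,\infty),\qquad u(0)=u_0 .
\end{equation}
Here $H=L^2(\R)$, $A=i(\partial_x^2-x^2)$, and $B$ is multiplication by $a$. We assume only that the even part $a_+$ of $\re a$ is nonnegative and not zero almost everywhere. The odd part of $\re a$ and the imaginary part of $a$ are arbitrary.

\begin{prop}
The system \eqref{osc} satisfies $(H_{1,1/4})$.
\end{prop}

\begin{proof}
The eigenvalues $-i(2n+1)$ are simple, and the eigenvectors are the normalized Hermite functions $e_n$. As $e_n^2$ is even, $Q(e_n)=\int a_+e_n^2>0$. Uniformly on compact sets \cite[\S8.22]{Sz},
$$
n^{1/4}e_n(x)=(2/\pi^2)^{1/4}\cos\big(\sqrt{2n+1}\,x-n\pi/2\big)+o(1).
$$
We restrict the integral to a compact interval on which $a_+$ has positive integral. The Riemann--Lebesgue lemma then gives $Q(e_n)\ge c(1+n)^{-1/2}\ge c'\|e_n\|_1^{-1/2}$. We conclude by Lemma \ref{toH}(4).
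\end{proof}

The first assertions of Theorems \ref{main} and \ref{static} now give the following result.

\begin{thm}
Let $a$ be as above and $\gamma>1$.
\begin{enumerate}
\item There is a smooth control with values in $[-1,0)$, independent of $a$ and $u_0$, for which every solution of \eqref{osc} tends to zero in $L^2(\R)$ and
$$
\|u(t)\|_{L^2}^2\le C\,\frac{\log^{2\gamma}(e+t)}{(1+t)^2}\,\|u_0\|_1^2,\qquad u_0\in D(A).
$$
\item For $\|u_0\|_1\le R$, the feedback \eqref{fb} with $f(x)=x^{1/4}\log^{-\gamma}(e+1/x)$ and small $\kappa$ gives the same bound, with $R^2$ in place of $\|u_0\|_1^2$.
\end{enumerate}
\end{thm}

\end{document}
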